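# A Law of the Iterated Logarithm for Group Distributionally Robust Optimization with Flexible Sample Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In group distributionally robust optimization (GDRO) with flexible sample queries (FSQ), a learner samples $r_t$ of $m$ groups in round $t$ and must have a solution ready at all times. Bai et al. (2025) gave an error bound that holds in all rounds at once and carries a factor $\log\log t$. We determine how far it can be improved as $t\to\infty$. With $N_t=\sum_{s\le t}r_s$, the optimal worst-case almost-sure excess risk is $\sqrt{(m-1)\ln\ln t/(2N_t)}$, constant included, for every budget process. For the duality gap, the best rate valid for all budgets has $m$ in place of $m-1$. We also find the corresponding limit for individual instances, and approach it when the budgets have limiting frequencies. For general budgets this is impossible. Every anytime algorithm loses a factor $\Omega(\sqrt{\log m/\log\log m})$, even on a known schedule with values in $\{1,m\}$. We give a query rule that loses no more.

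## 1 Introduction

A model with small average loss can still fail on part of the population. GDRO addresses this by minimizing the largest risk among $m$ distributions (Sagawa et al., 2020):
$$\min_{w\in\mathcal W}\max_{i\in[m]}\ \big\{R_i(w)=\mathbb E_{z\sim\mathcal P_i}[\ell(w;z)]\big\}.$$
With convex risks, this is a saddle-point problem for $\phi(w,q)=\sum_iq_iR_i(w)$, where $q$ ranges over the simplex $\Delta_m$ (Nemirovski et al., 2009).

Bai et al. (2025) introduced the FSQ setting, in which the environment sets the number $r_t$ of groups sampled in round $t$. Their Theorem 3.5 concerns the anytime algorithm Flex-GDRO. It states that, with probability $1-\delta$ and for all $t$, the duality gap is
$$O\Bigg(\frac1t\sqrt{\sum_{s=1}^t\frac m{r_s}}\ \bigg(\sqrt{\log m}+\frac{\log(\log(t)/\delta)}{\sqrt{\log m}}\bigg)\Bigg).\tag{1}$$
The lower bound available for comparison, $\Omega(m/\epsilon^2)$ samples (Soma et al., 2022), leaves two questions open:

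1. It concerns one horizon, so it does not say what accuracy in *every* round costs.
2. Its hard instance changes with the horizon, so it does not say how varying budgets should be spent on a *fixed* problem.

We answer both through a law of the iterated logarithm (LIL) that constrains every algorithm. Our contributions are as follows.

1. **Sharp worst-case constants.** The optimal almost-sure coefficient of $\sqrt{\ln\ln t/N_t}$ in the excess risk is $\sqrt{(m-1)/2}$ for every budget process. For the duality gap it lies between $\sqrt{(m-1)/2}$ and $\sqrt{m/2}$, and the upper value occurs at $r_t\equiv m$.
2. **A law for individual instances.** An explicit function of the sample counts, the optimal group weights and the loss variances determines the best attainable error. On some instances, the queries of Flex-GDRO lose a factor $\Omega(m^{1/4})$ however the samples are processed.
3. **The price of flexible budgets.** If the budgets have limiting frequencies, an anytime algorithm comes arbitrarily close to the best allocation for each horizon. For arbitrary budgets, the optimal loss is a factor $\Theta(\sqrt{\log m/\log\log m})$.

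**Related Work.** Iterated-logarithm lower bounds are known for scalar parameters (Farrell, 1964; Duchi and Haque, 2024). Instance-dependent GDRO bounds are known under gap conditions (Hanashiro and Jaillet, 2023; Nguyen et al., 2024). These works give neither sharp constants for GDRO nor results for varying budgets. Appendix A gives details and credits the techniques we use.

## 2 Preliminaries and Allocation Formulation

Fix $m\ge2$ and $D,G>0$. We work with the problem class of Bai et al.

**Assumption 2.1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with $d$ finite but arbitrary. It carries a function with range at most $D^2$ that is $1$-strongly convex for a norm $\|\cdot\|$. Every $\ell(\cdot;z)$ is $G$-Lipschitz with values in $[0,1]$, and every $R_i$ is convex.

**Definition 2.2 (Protocol).** The learner knows $\mathcal W$ and $\ell$. A *budget rule* produces $r_t\in[m]$ from the observed history and independent randomness, without access to the distributions. The learner picks $r_t$ distinct groups, receives one independent sample from each, and outputs $(\hat w_t,\hat q_t)$. It may keep all samples.

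Let $v^*$ be the optimal value and let $h(q)=\min_w\phi(w,q)$. The excess risk and the duality gap are
$$\mathcal E(w)=\max_iR_i(w)-v^*,\qquad \epsilon_\phi(w,q)=\max_iR_i(w)-h(q)\ \ge\ \mathcal E(w).$$
We write $n_t\in\mathbb N^m$ for the sample counts after round $t$, and $\hat R$ for the vector of empirical risks. We set
$$L_t=\ln\ln t,\qquad \varepsilon_t=\sqrt{2L_t/t},\qquad T_k=k!.$$
Ties are broken measurably, and choices in early rounds where a formula is undefined are arbitrary.

**Definition 2.3.** An instance is *regular* if it has a unique saddle point $(w^*,q^*)$, the vector $q^*$ is not a vertex, and $\sigma_j^2=\operatorname{Var}_{\mathcal P_j}\ell(w^*;z)>0$ for all $j$.

**The cost of an allocation.** For a regular instance and $n\in(0,\infty)^m$, define
$$s_i(n)=\bigg(\sum_j\frac{(\delta_{ij}-q_j^*)^2\sigma_j^2}{n_j}\bigg)^{1/2},\qquad \Phi(n)=\sum_iq_i^*s_i(n),$$
where $\delta_{ij}$ is the Kronecker symbol. The function $\Phi$ is positive, convex, nonincreasing and homogeneous of degree $-1/2$. Bounding $s_i$ below by its $i$-th term and above by the corresponding $\ell_1$ norm gives
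$$H_c(n)\le\Phi(n)\le2H_c(n),\qquad H_c(n)=\sum_j\frac{c_j}{\sqrt{n_j}},\quad c_j=q_j^*(1-q_j^*)\sigma_j.\tag{2}$$

The possible inclusion probabilities in a round with budget $r$ form the set $\mathcal A_r=\{p\in[0,1]^m:\sum_jp_j=r\}$. Each can be realized by dependent rounding (Gandhi et al., 2006). The best allocation planned for horizon $t$ has cost
$$\Gamma_t=\inf\{\Phi(n):n\in\mathcal N_t,\ n>0\},\qquad \mathcal N_t=\mathcal A_{r_1}+\dots+\mathcal A_{r_t}.$$
Since $\Phi(t\mathbf 1)\le\Gamma_t\le\Phi(t\mathbf 1/m)$, the quantity $\sqrt{2L_t}\,\Gamma_t$ has order $\varepsilon_t$.

## 3 Optimal Anytime Rates for GDRO with FSQ

We first prove a lower bound in terms of the counts that an algorithm actually collects. We then match it in the worst case and on individual instances. All proofs are in Appendix C.

### 3.1 A lower bound for every query rule

An algorithm can have the solution of one instance built in, so a lower bound must allow a small perturbation. Given a regular instance, define
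$$d\mathcal P_j^\theta\propto\exp\big(\theta_j\ell(w^*;z)\big)\,d\mathcal P_j,\qquad\theta\in\mathbb R^m.$$
If the losses are convex in $w$, these instances satisfy Assumption 2.1. A superscript $\theta$ refers to the perturbed instance.

**Theorem 3.1.** Fix a regular instance with convex losses and $\kappa\in(0,1)$. There is $b>0$ with the following property. Take any algorithm, any budget rule and any stopping times $\tau_k\in[T_k,2T_k]$. For Lebesgue-almost every $\theta\in[-b,b]^m$, almost surely under $\mathcal P^\theta$,
$$\mathcal E^\theta(\hat w_t)\ \ge\ (1-\kappa)\sqrt{2L_t}\ \Phi(n_t+\kappa t\mathbf 1)\ \ge\ \frac{1-\kappa}{\sqrt{1+\kappa m}}\sqrt{2L_t}\ \Gamma_t$$
for infinitely many $t\in\{\tau_k\}$.

All weight vectors other than the vertices occur in regular instances.

**Example 3.2.** Fix a non-vertex $q^*\in\Delta_m$ and $\sigma\in(0,1/2)$. A sample of group $i$ is $(i,y)$, with $y$ uniform on $\{-1,1\}$. Set
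$$\mathcal W=\{w\in\mathbb R^m:\langle q^*,w\rangle=0,\ \|w\|_2\le D\},\qquad \ell(w;(i,y))=\tfrac12+\sigma y+a\big(w_i+\|w\|_2^2\big),$$
where $a>0$ satisfies $a(D+D^2)\le\frac12-\sigma$ and $a(1+2D)\le G$. This instance is regular, with saddle point $(0,q^*)$ and $\sigma_j=\sigma$ (Lemma C.4).

### 3.2 The worst case

For the upper bounds we query the groups in cyclic order and use the first $n=\lfloor N_t/m\rfloor$ samples of each.

**Excess risk.** We regularize the group weights:
$$\hat w_t\in\operatorname*{argmin}_{w\in\mathcal W}\max_{q\in\Delta_m}\Big\{\langle q,\hat R(w)\rangle+\lambda(1-\|q\|_2^2)\Big\},\qquad\lambda=\sqrt{\frac{L_t}{8n(1-1/m)}}.\tag{3}$$

**Duality gap.** Here we treat the deviations of the two players jointly. Let $\mathcal U_t$ be a finite $1/t$-net of $\mathcal W$. For a distribution $\pi$ on $[m]\times\mathcal U_t$ with marginals $q$ and $\mu$, write $\ell(\mu;z)=\int\ell(w;z)\,d\mu(w)$ and
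$$f_{i,u,j}(z)=\delta_{ij}\,\ell(\mu;z)-q_j\,\ell(u;z).$$
Take the empirical mean and variance of $f_{i,u,j}$ in group $j$, and let $\hat X_{i,u}$ and $\hat V_{i,u}$ be their sums over $j$. Put $F(\pi)=\hat X+\sqrt{2L_t/n}\,\hat V$, and choose $\pi$ with
$$\max_{i,u}F_{i,u}(\pi)=\langle\pi,F(\pi)\rangle.\tag{4}$$
Such a $\pi$ exists by Brouwer's theorem, applied to the Euclidean projection of $\pi+F(\pi)$ onto the simplex. We output the mean of $\mu$ as $\hat w_t$, and $\hat q_t=q$.

For a given budget rule, let $C_{\mathcal E}$ be the infimum of all $C$ for which some algorithm satisfies, on every instance,
$$\limsup_{t\to\infty}\sqrt{N_t/L_t}\ \mathcal E(\hat w_t)\le C\quad\text{almost surely}.$$
Define $C_\phi$ in the same way with $\epsilon_\phi(\hat w_t,\hat q_t)$.

**Theorem 3.3.** For every budget rule,
$$C_{\mathcal E}=\sqrt{\frac{m-1}2}\ \le\ C_\phi\ \le\ \sqrt{\frac m2}.$$
The upper bounds are attained by (3) and (4). If $r_t\equiv m$ and $DG\ge1/2$, then $C_\phi=\sqrt{m/2}$.

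**Remark:** The lower bounds hold with probability one on a single instance, so they constrain time-uniform guarantees at every confidence level. The factor $\log\log t$ in (1) can be reduced to its square root and no further. Moreover, $\frac1t\sqrt{\sum_sm/r_s}\ge\sqrt{m/N_t}$, and the ratio has order $\sqrt m$ when the budgets alternate between $1$ and $m$.

**Remark:** The rate $\sqrt{mL_t/(2N_t)}$ is exactly the LIL fluctuation of the average of $N_t/m$ fair coin flips. Solving the whole saddle-point problem costs no more, whatever $D$, $G$ and $d$ are.

### 3.3 Individual instances and the price of flexible budgets

Let $\tilde w$ minimize $\max_i\hat R_i$, let $\tilde q$ maximize $\min_w\langle q,\hat R(w)\rangle$, and let $\tilde\sigma_j^2$ be the empirical loss variances at $\tilde w$. A tilde on any other quantity denotes its plug-in version. We output
$$\hat w_t\in\operatorname*{argmin}_{w\in\mathcal W}\max_i\big\{\hat R_i(w)+\sqrt{2L_t}\,\tilde s_i(n_t)\big\}.\tag{5}$$

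**Lemma 3.4.** On a regular instance, suppose that $\liminf_t\min_jn_{t,j}/t>0$ almost surely. Then (5) satisfies $\mathcal E(\hat w_t)\le(1+o(1))\sqrt{2L_t}\,\Phi(n_t)$ almost surely.

This matches the first bound of Theorem 3.1, so it remains to choose the queries. We call an algorithm *$\alpha$-competitive* for a budget rule if, on every regular instance,
$$\limsup_{t\to\infty}\frac{\mathcal E(\hat w_t)}{\sqrt{2L_t}\,\Gamma_t}\le\alpha\quad\text{almost surely}.$$

The difficulty is that the best use of a small budget depends on what follows it. A later run of large budgets supplies the many light groups, after which the earlier samples would have been better spent on the few heavy ones. Our query rule hedges against this.

Let $K$ be the least integer with $K^K>m$, so $K=\Theta(\log m/\log\log m)$. Given positive weights sorted as $c_1\ge\dots\ge c_m$, form the blocks $B_k=[K^{k-1},K^k)\cap[m]$ for $k\in[K]$. For $j\in B_k$, set $x_j=c_j^{2/3}/\sum_{i\in B_k}c_i^{2/3}$. In a round with budget $r$, use any $p^r\in\mathcal A_r$ with
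$$p_j^r\ \ge\ \frac{\min\{r,K^k\}}{2K}\min\{x_j,K^{1-k}\}+\frac r{2m}\qquad(j\in B_k).\tag{6}$$

**Lemma 3.5.** Such vectors $p^r$ exist. For all budgets $r_1,\dots,r_t$,
$$H_c\Big(\sum_{s\le t}p^{r_s}\Big)\le\sqrt{8K}\,\min_{n\in\mathcal N_t}H_c(n).$$

**Theorem 3.6.**

1. For no budget rule is there an $\alpha$-competitive algorithm with $\alpha<1$.
2. For every $\alpha>1$, one algorithm is $\alpha$-competitive for all rules under which each budget value has a limiting frequency almost surely.
3. One algorithm is $O(\sqrt{\log m/\log\log m})$-competitive for all budget rules.
4. There is a deterministic schedule with values in $\{1,m\}$ on which every $\alpha$-competitive algorithm has $\alpha=\Omega(\sqrt{\log m/\log\log m})$.

**Remark:** In part 4 the algorithm may know the schedule, and may know $q^*$ and the variances to any fixed precision. The loss comes from having to serve all horizons with one sequence of queries.

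**Remark:** For $r_t\equiv r$, the value $\sqrt t\,\Gamma_t$ is within a factor $2$ of $\|c\|_1+\|c\|_{2/3}/\sqrt r$. The lower estimate follows from (2), the constraint $n_j\le t$ and Hölder's inequality. For the upper one, take $n_j\ge t\min\{1,rc_j^{2/3}/\sum_ic_i^{2/3}\}$. So the $1/\sqrt r$ gain in (1) stops at $r\approx\|c\|_{2/3}^2/\|c\|_1^2$ for an optimal algorithm.

**Proposition 3.7.** Let $r_t\equiv r\ge2$. If an algorithm makes the queries of Flex-GDRO and is $\alpha$-competitive, then $\alpha\ge(1/r+r/m)^{-1/2}$, whatever its outputs. For $r=\lceil\sqrt m\rceil$ this is $\Omega(m^{1/4})$.

## 4 Conclusion and future work

We determined the almost-sure limits of anytime GDRO under FSQ. The worst-case excess risk depends on the budgets only through their sum. On individual instances their pattern matters, and irregular budgets cost a factor $\Theta(\sqrt{\log m/\log\log m})$. It remains open to attain these constants with one gradient per round, and to locate $C_\phi$ exactly for all budgets.

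## Appendix A. Related Work

**GDRO.** The lower bound of Soma et al. (2022) concerns a fixed horizon, as does its extension to sparse instances by Nguyen et al. (2024). Nguyen et al. exploit gaps between group risks, and Hanashiro and Jaillet (2023) exploit suboptimality gaps. Our instance-wise results assume neither. Offsets of order $n_j^{-1/2}$ were proposed by Sagawa et al. (2020), and (5) identifies the offsets that are optimal at the LIL scale. The variance term in (4) is in the spirit of Maurer and Pontil (2009). Perturbation analysis of stochastic programs is classical (Shapiro, 1991), and Banholzer et al. (2022) derive LIL upper bounds for sample average approximation.

**Time-uniform lower bounds.** Farrell (1964) showed that an iterated logarithm is needed in sequential testing, and Jamieson et al. (2014) carried this to bandits. The closest lower bound to ours is that of Duchi and Haque (2024). They accumulate conditional errors over increasingly fine tests, and obtain the order $\sqrt{\log\log n/n}$ for a scalar parameter under i.i.d. sampling. Lemma C.2 shares this multiscale idea. It works with the posterior, which preserves the constant and allows adaptive sampling from several distributions. The use of a prior to confine superefficiency to a null set goes back to Le Cam (1953).

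## Appendix B. Limitations

Our results are asymptotic in $t$. Their lower-order terms depend on the instance, including its dimension, so they do not replace (1) at small horizons. The estimators store their samples. Problems (3) and (5) are convex when the losses are, but we make no efficiency claim for (4). The instance-wise upper bounds concern the excess risk only.

## Appendix C. Analysis

We draw an infinite i.i.d. sequence for each group in advance, and each query reads its next entry. Let $\xi_{j,n}(w)$ be the empirical risk on the first $n$ entries of group $j$, minus $R_j(w)$.

### C.1 Supporting Lemmas

We use Strassen's functional LIL for vectors (Strassen, 1964; Philipp, 1979) in the following form. Let $S_n$ be the partial sums of bounded, centered, i.i.d. vectors with covariance $\Sigma$. Almost surely, there are absolutely continuous paths $\varphi^t$ on $[0,1]$, with $\varphi^t(0)=0$ and $\int_0^1\|\dot\varphi^t\|_2^2\le1$, such that
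$$\max_{n\le t}\big\|S_n/\sqrt{2tL_t}-\Sigma^{1/2}\varphi^t(n/t)\big\|\to0.$$

**Lemma C.1.** Almost surely, for every $\gamma>0$, the following hold uniformly over integer vectors $n\in[\gamma t,t]^m$ and over finitely supported signed measures $\mu_j$ on $\mathcal W$ of total variation at most $2$.

(a) If $\rho_t\to0$, then $\sup_{\|w-w'\|\le\rho_t}|\xi_{j,n_j}(w)-\xi_{j,n_j}(w')|=o(\varepsilon_t)$.

(b) $\sum_j\int\xi_{j,n_j}\,d\mu_j\le\sqrt{2L_t\sum_j\operatorname{Var}_{\mathcal P_j}[\ell(\mu_j;z)]/n_j}+o(\varepsilon_t)$.

(c) The empirical and true variances of $\ell(\mu_j;z)$ in group $j$ differ by $o(1)$.

*Proof.* Fix $j$ and a rational $\rho>0$. The process
$$Z_n=n\sup_{\|w-w'\|\le\rho}|\xi_{j,n}(w)-\xi_{j,n}(w')|$$
is a submartingale. The losses are Lipschitz in a bounded finite-dimensional parameter, so Dudley's entropy bound gives $\mathbb EZ_n\le C\sqrt n$. Changing one sample changes $Z_n$ by at most $2G\rho$. The bounded-differences bound on the moment generating function and Doob's inequality therefore give
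$$\Pr\Big[\max_{l\le n}Z_l\ge C\sqrt n+x\Big]\le e^{-x^2/(2nG^2\rho^2)}.$$
Take $n=2^k$ and $x=2G\rho\sqrt{n\ln k}$. By Borel–Cantelli,
$$\limsup_nZ_n/\sqrt{nL_n}\le3G\rho.\tag{7}$$
Letting $\rho\to0$ proves (a).

For (b), first let the measures be supported on a fixed finite $\rho$-net. Let $\Sigma_j$ be the covariance of the losses on this net in group $j$. Apply Strassen's theorem to the stacked vector, whose covariance is block diagonal. The vectors $y_j=\varphi_j^t(n_j/t)/\sqrt{n_j/t}$ satisfy $\sum_j\|y_j\|_2^2\le1$. The left side of (b) equals
$$\sqrt{2L_t}\sum_j\langle\Sigma_j^{1/2}\mu_j,y_j\rangle/\sqrt{n_j}+o(\varepsilon_t),$$
so Cauchy–Schwarz gives the claim. Moving general measures to the net changes both sides by $O(\rho\varepsilon_t)$, by (7) and the Lipschitz property. Now let $\rho\to0$.

Part (c) follows from the strong law on the same nets. ∎

The next lemma says that the true parameter comes close, infinitely often, to any target chosen from the data within the LIL ellipsoid.

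For $j$ in a set $S$ of groups, let $Y_j(z)\in[0,1]$ have variance $\sigma_j^2>0$ under $\mathcal P_j$, and set $d\mathcal P_j^\theta=e^{\theta_jY_j-\psi_j(\theta_j)}d\mathcal P_j$. The other groups are fixed. Let $\kappa\in(0,1)$, and choose $b$ so that $\psi_j''\le(1+\kappa)\sigma_j^2$ on $[-b,b]$. Draw $\theta$ uniformly from $[-b,b]^S$.

An observer sees the whole interaction and, by round $t$, another $\lfloor\kappa t\rfloor$ independent samples from each group. At a stopping time $\tau_k\in[T_k,2T_k]$, let $\mathcal G_k$ be the observer's information and $n'$ its sample counts. Let $\hat\theta_k$ be its maximum likelihood estimate over the cube.

**Lemma C.2.** Let $\zeta_k$ be $\mathcal G_k$-measurable with $\sum_{j\in S}n_j'\sigma_j^2\zeta_{k,j}^2\le2(1-\kappa)L_{\tau_k}$. Almost surely, $\hat\theta_k\to\theta$ and
$$\|\theta-\hat\theta_k-\zeta_k\|_\infty\le3T_k^{-1/2}\quad\text{for infinitely many }k.$$

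*Proof.* Let $M_j$ be the observed sum of $Y_j$. The decisions of the learner and the environment contribute factors free of $\theta$. So the likelihood at $\tau_k$ is proportional to $\prod_j\exp(\theta_jM_j-n_j'\psi_j(\theta_j))$. On $[-b,b]$ we have $\psi_j''\ge a_0$ for some $a_0>0$, and hence
$$|\hat\theta_{k,j}-\theta_j|\le\frac{|M_j-n_j'\psi_j'(\theta_j)|}{a_0n_j'}.$$

Let $A_k$ be the event $\|\hat\theta_{k+1}-\theta\|_\infty>T_k^{-1/2}$. On $A_k$, one of at most $2m$ centered random walks with bounded steps reaches size $\Omega(T_{k+1}T_k^{-1/2})$ within $2T_{k+1}$ steps. Hoeffding's maximal inequality gives $\Pr[A_k]\le4me^{-\Omega(k)}$. Thus, almost surely, $A_k$ occurs finitely often, $\hat\theta_k\to\theta$, and $\sum_k\Pr[A_k\mid\mathcal G_k]<\infty$.

Let $Q_k$ be the box of radius $T_k^{-1/2}$ around $\hat\theta_k+\zeta_k$. Almost surely, $\hat\theta_k$ and $Q_k$ lie in the interior of the cube for all large $k$. The posterior is a product measure. By Taylor's theorem at the interior maximizer, its $j$-th density on $[-b,b]$ is then at least
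$$\sqrt{\frac{a_0n_j'}{2\pi}}\exp\Big(-\frac{1+\kappa}2n_j'\sigma_j^2(x-\hat\theta_{k,j})^2\Big).$$
Here $n_j'=\Theta(T_k)$ and $L_{\tau_k}=(1+o(1))\ln k$. Therefore
$$\Pr[\theta\in Q_k\mid\mathcal G_k]\ge\Omega(1)\exp\Big(-\frac{1+\kappa}2\Big(\sqrt{2(1-\kappa)L_{\tau_k}}+O(1)\Big)^2\Big)=k^{-1+\kappa^2+o(1)},$$
which is not summable.

The event $E_k=\{\|\hat\theta_{k+1}-\hat\theta_k-\zeta_k\|_\infty\le2T_k^{-1/2}\}$ belongs to $\mathcal G_{k+1}$ and contains $\{\theta\in Q_k\}\setminus A_k$. Hence $\sum_k\Pr[E_k\mid\mathcal G_k]=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often. The stated inequality holds on $E_k\setminus A_k$. ∎

The following lemma covers both (3) and (5). It requires neither uniqueness nor convex empirical risks.

**Lemma C.3.** Work on the event of Lemma C.1, with all counts eventually at least $\gamma t$. Let $g_t$ be continuous and concave on $\Delta_m$, with $\sup|g_t|=O(\varepsilon_t)$. Put $\Psi(x)=\max_q\{\langle q,x\rangle+g_t(q)\}$. Let $\hat w$ minimize $\Psi(\hat R(w))$, and let $\xi=\hat R(\hat w)-R(\hat w)$. Then $\hat w$ approaches the set of optimal models, and there are $q'\in\Delta_m$ with $h(q')\to v^*$ and
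$$\Psi(\hat R(\hat w))\le\min\{v^*,\phi(\hat w,q')\}+\langle q',\xi\rangle+g_t(q')+o(\varepsilon_t).\tag{8}$$

*Proof.* By Lemma C.1(b), $\Psi(\hat R(w))=\max_iR_i(w)+O(\varepsilon_t)$ uniformly in $w$. By compactness, a nearest optimal model $u$ satisfies $\|u-\hat w\|\to0$. Let
$$U=\{w\in\mathcal W:\|w-u\|\le\|\hat w-u\|+t^{-1/4}\}.$$
By Lemma C.1(a), $\hat R=R+\xi+o(\varepsilon_t)$ on $U$. The minimax theorem gives
$$\Psi(\hat R(\hat w))\le\min_{w\in U}\Psi(R(w)+\xi)+o(\varepsilon_t)=\max_q\Big\{\min_{w\in U}\phi(w,q)+\langle q,\xi\rangle+g_t(q)\Big\}+o(\varepsilon_t).$$
Let $q'$ attain the maximum. Since $u,\hat w\in U$, we obtain (8).

The same display gives $\min_U\phi(\cdot,q')\ge v^*-O(\varepsilon_t)$. Move from $u$ a fraction $s=\Theta(t^{-1/4})$ of the way to a global minimizer of $\phi(\cdot,q')$, staying in $U$. Convexity gives $\min_U\phi(\cdot,q')\le v^*-s(v^*-h(q'))$. Hence $v^*-h(q')=O(\varepsilon_t/s)\to0$. ∎

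**Lemma C.4.** Example 3.2 is regular with saddle point $(0,q^*)$. Its perturbations are regular for small $\theta$. As $\theta\to0$, we have $\Gamma_t^\theta\le(1+o(1))\Gamma_t$, uniformly over $t$ and the budgets.

*Proof.* On $\mathcal W$ we have $\max_iw_i\ge\langle q^*,w\rangle=0$, so $w^*=0$ and $v^*=1/2$. Let $\Pi$ be the projection orthogonal to $q^*$. Then $h(q)<1/2$ unless $\Pi q=0$, that is, unless $q=q^*$.

A perturbation adds a small constant to each risk. The optimal model remains unique by strict convexity, and all dual solutions remain near $q^*$. There, $h^\theta(q)$ is an affine function minus $a\|\Pi q\|_2^2/4$. This is strictly concave, because $\Pi$ is injective on $\Delta_m$. So the dual solution is unique.

The weights and variances are continuous at $\theta=0$. Hence $\Phi^\theta/\Phi\to1$ uniformly on $[\gamma t/m,t]^m$ for each $\gamma>0$. Any $n\in\mathcal N_t$ can be moved into this box by mixing it with $(N_t/m)\mathbf 1$ with weight $\gamma$. This multiplies $\Phi$ by at most $(1-\gamma)^{-1/2}$. Let $\gamma\to0$. ∎

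### C.2 Proof of Theorem 3.1

We use Lemma C.2 with $S=[m]$ and $Y_j=\ell(w^*;\cdot)$. The derivative
$$\partial R_j^\theta(w)/\partial\theta_j=\operatorname{Cov}_{\mathcal P_j^\theta}\big(\ell(w;z),\ell(w^*;z)\big)$$
is continuous in $(\theta,w)$, is bounded by $1$, and equals $\sigma_j^2$ at $(0,w^*)$. In particular, $\mathcal E^\theta(w)$ is $2$-Lipschitz in $\theta$ for the sup norm.

Fix $\eta>0$. By uniqueness and compactness, we can choose a neighborhood $U$ of $w^*$ and then a small $b$ such that, throughout the cube:

- the derivative is within $\eta$ of $\sigma_j^2$ on $U$;
- every dual solution is within $\eta$ of $q^*$ in $\ell_1$;
- $\mathcal E^\theta$ is bounded below by a positive constant outside $U$.

**Step 1: no model suits all of $m$ nearby instances.** At $t=\tau_k$, put $\varrho=\sqrt{2(1-\kappa)L_t}$ and $\theta^0=\hat\theta_k$. For $i\in[m]$, define
$$\theta^i=\theta^0+\zeta^i,\qquad\zeta_j^i=\varrho\,\frac{\delta_{ij}-q_j^*}{n_j'\,s_i(n')}.$$
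Then $\sum_jn_j'\sigma_j^2(\zeta_j^i)^2=\varrho^2$. So $\|\zeta^i\|_\infty\le C\varepsilon_t$, with $C$ independent of $\eta$. Almost surely, all $\theta^i$ lie in the cube for large $k$.

Let $(w^i,q^i)$ be a saddle point at $\theta^i$, with value $v^i$, for $0\le i\le m$. Since $v^i\le\phi^{\theta^i}(w^0,q^i)$, $v^0\ge\phi^{\theta^0}(w^0,q^i)$ and $w^0\in U$,
$$v^i-v^0\le\sum_jq_j^*\sigma_j^2\zeta_j^i+2\eta C\varepsilon_t.$$
For $w\in U$ we also have $R_i^{\theta^i}(w)\ge R_i^{\theta^0}(w)+\sigma_i^2\zeta_i^i-\eta C\varepsilon_t$. Subtracting gives
$$\mathcal E^{\theta^i}(w)\ge R_i^{\theta^0}(w)-v^0+\varrho\,s_i(n')-3\eta C\varepsilon_t.$$
Average over $i$ with weights $q^0$, and use $\phi^{\theta^0}(w,q^0)\ge v^0$. With $C'$ independent of $\eta$, this gives
$$\max_{i\in[m]}\mathcal E^{\theta^i}(w)\ge\varrho\,\Phi(n')-C'\eta\varepsilon_t.\tag{9}$$
For large $k$, (9) also holds outside $U$, because its right side tends to zero.

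**Step 2: the worst of these instances is nearly the true one infinitely often.** Let $\zeta_k=\zeta^i$ for an index $i$ attaining the maximum in (9) at $w=\hat w_t$. Set $\zeta_k=0$ if some $\theta^i$ is outside the cube. This choice is $\mathcal G_k$-measurable. Since $T_k^{-1/2}=o(\varepsilon_t)$, Lemma C.2 gives, for infinitely many $k$,
$$\mathcal E^\theta(\hat w_t)\ge\sqrt{2(1-\kappa)L_t}\,\Phi(n')-(C'\eta+o(1))\varepsilon_t.$$
We have $\Phi(n')\ge\Phi(n_t+\kappa t\mathbf 1)\ge\Phi(2\cdot\mathbf 1)/\sqrt t$ and $\sqrt{1-\kappa}>1-\kappa$. So a sufficiently small $\eta$, depending only on the instance and $\kappa$, gives the first inequality. Fubini's theorem transfers it from the uniform prior to almost every $\theta$.

Finally, $u=(N_t/m)\mathbf 1$ belongs to the convex set $\mathcal N_t$, and
$$n_t+\kappa t\mathbf 1\le n_t+\kappa m\,u\in(1+\kappa m)\mathcal N_t.$$
Monotonicity and homogeneity of $\Phi$ give the second inequality. ∎

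### C.3 Proof of Theorem 3.3

**Lower bound for all budgets.** Take Example 3.2 with uniform $q^*$. Then $\Phi$ is symmetric and convex, so
$$\Gamma_t=\Phi\big((N_t/m)\mathbf 1\big)=\sigma\sqrt{(m-1)/N_t}.$$
Apply Theorem 3.1 with $\tau_k=T_k$, and let $\kappa\to0$ and $\sigma\to1/2$. This gives $C_\phi\ge C_{\mathcal E}\ge\sqrt{(m-1)/2}$.

**Lower bound for $r_t\equiv m$.** Let $\mathcal W=[-D,D]$. Group $1$ has loss $\frac12+(y-\frac12)w/D$, with $y\sim\mathrm{Bernoulli}(p)$. Every other group has loss $\frac12-w/(2D)$. For $p>1/2$, we have $v^*=1/2$ and $h(q)=\frac12-|q_1p-\frac12|$. Hence $\epsilon_\phi(w,q)\ge|q_1p-\frac12|$.

Apply Lemma C.2 with $S=\{1\}$, $Y_1=y$, base value $p=1/2$, and $t=\tau_k=T_k$. Let $p^\pm$ be the means at the parameters $\hat\theta_k\pm\sqrt{8(1-\kappa)L_t/n_1'}$. The identity
$$p^-\big(q_1p^+-\tfrac12\big)+p^+\big(\tfrac12-q_1p^-\big)=\tfrac12(p^+-p^-)$$
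and the bound $n_1'\le(1+\kappa)t$ give, for large $k$ and every $q_1$,
$$\max_\pm\big|q_1p^\pm-\tfrac12\big|\ge\frac{p^+-p^-}{2(p^++p^-)}\ge\big(1-O(b+\kappa)\big)\sqrt{\frac{L_t}{2t}}.$$
Choose as target the sign that is worse for $\hat q_t$. For almost every $\theta\in(0,b)$, the gap is then at least $(1-O(b+\kappa))\sqrt{L_t/(2t)}$ infinitely often, almost surely. Since $N_t=mt$, letting $b,\kappa\to0$ gives $C_\phi\ge\sqrt{m/2}$.

**Upper bound for (3).** Apply Lemma C.3 with $g_t(q)=\lambda(1-\|q\|_2^2)$. Let $x=\hat R(\hat w_t)$, and let $\bar q$ attain $\Psi(x)$. Strong concavity gives
$$\langle q,x\rangle+g_t(q)+\lambda\|q-\bar q\|_2^2\le\Psi(x)\qquad(q\in\Delta_m).\tag{10}$$
Take $q=q'$ and compare with (8), using the term $\phi(\hat w,q')$. This gives $\lambda\|q'-\bar q\|_2^2=o(\varepsilon_t)$, so $q'-\bar q\to0$. Using (8) again, now with the term $v^*$,
$$\Psi(x)\le v^*+\langle\bar q,\xi\rangle+\lambda(1-1/m)+o(\varepsilon_t).$$
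Next take the vertex $q=\mathbf e_i$ in (10). We obtain
$$\begin{aligned}R_i(\hat w_t)-v^*&\le\langle\bar q-\mathbf e_i,\xi\rangle-\lambda\|\bar q-\mathbf e_i\|_2^2+\lambda(1-1/m)+o(\varepsilon_t)\\&\le\frac{\|\xi\|_2^2}{4\lambda}+\lambda(1-1/m)+o(\varepsilon_t).\end{aligned}$$
All loss variances are at most $1/4$, so Lemma C.1(b) gives $\|\xi\|_2^2\le(1+o(1))L_t/(2n)$. With our choice of $\lambda$, the bound becomes $(1+o(1))\sqrt{(m-1)L_t/(2N_t)}$.

**Upper bound for (4).** Averaging $f_{i,u,j}(z)$ over $(i,u)\sim\pi$ gives zero for every $j$ and $z$. Hence $\langle\pi,\hat X\rangle=0$.

We next show that $\langle\pi,\hat V\rangle\le1/4$. Fix $j$, and work in $L^2$ of the empirical distribution of group $j$. Let $y_u$ be the centered version of $\ell(u;\cdot)$, so that $\|y_u\|\le1/2$. Put $\bar y=\mathbb E_\pi y_u$ and $y'=\mathbb E_\pi[\delta_{ij}y_u]$. Then $\|\bar y-y'\|\le(1-q_j)/2$, and
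$$\begin{aligned}\mathbb E_\pi\|\delta_{ij}\bar y-q_jy_u\|^2&=q_j\|\bar y\|^2-2q_j\langle\bar y,y'\rangle+q_j^2\,\mathbb E_\pi\|y_u\|^2\\&\le q_j\|\bar y-y'\|^2+\frac{q_j^2}4\le\frac{q_j}4\big((1-q_j)^2+q_j\big)\le\frac{q_j}4.\end{aligned}$$
Summing over $j$ proves the claim.

Write $\beta=\sqrt{2L_t/n}$. By (4), every coordinate of $F(\pi)$ is at most $\beta/4$. The population version of $\hat X_{i,u}$ is $\int R_i\,d\mu-\phi(u,q)$. By Jensen's inequality, Lemma C.1(b,c), and the inequality $\sqrt V\le V+1/4$,
$$R_i(\hat w_t)-\phi(u,\hat q_t)\le\hat X_{i,u}+\beta\sqrt{\hat V_{i,u}}+o(\varepsilon_t)\le F_{i,u}(\pi)+\frac\beta4+o(\varepsilon_t)\le\frac\beta2+o(\varepsilon_t),$$
uniformly in $(i,u)$. Passing from $\mathcal U_t$ to $\mathcal W$ costs $G/t$. Finally, $\beta/2=(1+o(1))\sqrt{mL_t/(2N_t)}$. ∎

### C.4 Proof of Lemma 3.4

Uniform convergence and regularity give $(\tilde w,\tilde q,\tilde\sigma)\to(w^*,q^*,\sigma)$. The offsets in (5) are therefore $\beta_i=\sqrt{2L_t}\,s_i(n_t)+o(\varepsilon_t)$. Apply Lemma C.3 with $g_t(q)=\langle q,\beta\rangle$. Uniqueness gives $\hat w_t\to w^*$ and $q'\to q^*$, so
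$$R_i(\hat w_t)+\xi_i+\beta_i\le v^*+\langle q^*,\xi+\beta\rangle+o(\varepsilon_t)\qquad(i\in[m]).$$
By Lemma C.1(b) and continuity of the variances, $\langle q^*-\mathbf e_i,\xi\rangle\le\beta_i+o(\varepsilon_t)$. Hence
$$\mathcal E(\hat w_t)\le\langle q^*,\beta\rangle+o(\varepsilon_t)=(1+o(1))\sqrt{2L_t}\,\Phi(n_t).\qquad∎$$

### C.5 Proof of Lemma 3.5

Each of the two terms in (6) is at most $1/2$. The first sums to at most $r/(2K)$ on each block, and the second sums to $r/2$ over all groups. The coordinates can therefore be raised to a point of $\mathcal A_r$.

Let $n=\sum_sp^{r_s}$, and let $n^*$ minimize $H_c$ on $\mathcal N_t$. This set is invariant under permutations, so we may assume $n_1^*\ge\dots\ge n_m^*$. Fix a nonempty block $B_k$, and put $M=\sum_s\min\{r_s,K^k\}$.

Any set of at most $K^k$ groups receives at most $M$ samples in total. Thus $\sum_{j\in B_k}n_j^*\le M$, and $n_j^*\le M/j\le MK^{1-k}$ for $j\in B_k$. By (6),
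$$n_j\ge\frac1{2K}\min\{Mx_j,\,n_j^*\}.$$
By Hölder's inequality, $(Mx_j)_{j\in B_k}$ minimizes the cost of the block among allocations of total at most $M$. Consequently,
$$\sum_{j\in B_k}\frac{c_j}{\sqrt{n_j}}\le\sqrt{2K}\sum_{j\in B_k}\bigg(\frac{c_j}{\sqrt{Mx_j}}+\frac{c_j}{\sqrt{n_j^*}}\bigg)\le2\sqrt{2K}\sum_{j\in B_k}\frac{c_j}{\sqrt{n_j^*}}.$$
Summing over the blocks completes the proof. ∎

### C.6 Proof of Theorem 3.6

**Part 1.** Apply Theorem 3.1 to Example 3.2 with small $\kappa$. For small $\theta$, Lemma C.4 lets us replace $\Gamma_t$ by $\Gamma_t^\theta$.

In parts 2 and 3 we output (5), and all inclusion probabilities are bounded away from zero. By the martingale strong law, $n_t$ differs from the sum of the inclusion vectors by $o(t)$. So Lemma 3.4 applies, the plug-in estimates converge, and it suffices to bound $\Phi(n_t)/\Gamma_t$.

**Part 2.** Let $\mathcal A_r^\kappa=(1-\kappa)\mathcal A_r+\kappa(r/m)\mathbf 1$. Let $f_{t,r}$ be the frequency of budget $r$ up to round $t$, and let $f_r$ be its limit. In round $t$, choose $(p^r)_r\in\prod_r\mathcal A_r^\kappa$ to minimize
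$$\tilde\Phi\Big(\sum_rf_{t,r}p^r\Big)+\frac{\kappa\,\tilde\Phi(\mathbf 1)}{m^2}\sum_r\|p^r\|_2^2,$$
and query according to $p^{r_t}$.

The objective converges uniformly to a strictly convex function, so the minimizers converge. Hence $n_t/t$ converges to a vector $p$. The limiting penalty is at most $\kappa\Phi(\mathbf 1)$, and $\Phi(\mathbf 1)\le\Phi$ on $(0,1]^m$. Therefore
$$\Phi(p)\le(1+\kappa)\min_{p^r\in\mathcal A_r^\kappa}\Phi\Big(\sum_rf_rp^r\Big)\le\frac{1+\kappa}{\sqrt{1-\kappa}}\liminf_t\sqrt t\,\Gamma_t.$$
The last step uses $\mathcal N_t=t\sum_rf_{t,r}\mathcal A_r$. Now take $\kappa$ small.

**Part 3.** Put $c^+=c+m^{-2}\|c\|_1\mathbf 1$, which is positive. Average a nearly optimal allocation with the uniform one. By (2) and the bound $\Gamma_t\ge\|c\|_1/\sqrt t$, this shows that
$$\min_{\mathcal N_t}H_{c^+}\le\sqrt2\,\Gamma_t+\|c\|_1\sqrt{2/(mt)}\le3\Gamma_t.$$

Run (6) with a working vector $\bar c$, initially $\mathbf 1$. Replace $\bar c$ by the plug-in estimate of $c^+$ whenever that estimate is positive and differs from $\bar c$ by more than a factor $2$ in some coordinate. The estimates converge, so there are finitely many replacements. The final $\bar c$ is within a factor $2$ of $c^+$. By (2) and Lemma 3.5,
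$$\Phi(n_t)\le4H_{\bar c}(n_t)\le(4+o(1))\sqrt{8K}\min_{\mathcal N_t}H_{\bar c}\le(24+o(1))\sqrt{8K}\,\Gamma_t.$$

**Part 4.** Let $r_t=m$ if $t\in(T_k,2T_k]$ for some $k$, and let $r_t=1$ otherwise. By part 1 we may assume $m\ge32$. Let $J$ be the largest integer with $2(16J)^J\le m$, so $J=\Theta(\log m/\log\log m)$.

Form disjoint classes of groups with sizes $m_l=(16J)^l$, for $l\in[J]$. Use Example 3.2 with $q_j^*=Z^{-1}2^lm_l^{-3/2}$ in class $l$ and $q_j^*=0$ outside the classes, where $Z$ normalizes the sum. Every weight is at most $1/2$, so (2) gives
$$\frac\sigma{2Z}H\le\Phi\le\frac{2\sigma}ZH,\qquad H(n)=\sum_{l=1}^J2^lm_l^{-3/2}\sum_{j\text{ in class }l}n_j^{-1/2}.$$
If class $l$ receives $y$ samples in total, it contributes at least $2^l/\sqrt y$ to $H$. Equality holds for an even split.

Let $T=T_k$ with $k$ large. Then $N_T\le T+2mT_{k-1}\le2T$. So some class has received at most $2T/J$ samples by round $T$. Let $l$ be the first such class, and define the stopping time
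$$\tau=\tau_k=T+\lceil T/(Jm_l)\rceil\le2T.$$

*The learner's cost at $\tau$.* Take $\kappa=1/(4mJ)$. The total of $n_\tau+\kappa\tau\mathbf 1$ on class $l$ is at most $3T/J+m+2\kappa mT\le4T/J$. Hence
$$H(n_\tau+\kappa\tau\mathbf 1)\ge2^{l-1}\sqrt{J/T}.$$

*The best cost at $\tau$.* From the first $T$ rounds, give $2^{-i-1}T$ samples to class $l-i$ for $0\le i<l$, split evenly. The remaining rounds query every group. They give class $l+i$ at least $(16J)^iT/J\ge16^iT$ samples for each $i\ge1$. Thus
$$\inf_{\mathcal N_\tau}H\le\frac{2^l}{\sqrt T}\Big(\sqrt2\sum_{i\ge0}2^{-i/2}+\sum_{i\ge1}2^{-i}\Big)\le\frac{6\cdot2^l}{\sqrt T}.$$

Combining the two estimates, $\Phi(n_\tau+\kappa\tau\mathbf 1)\ge(\sqrt J/48)\,\Gamma_\tau$ for all large $k$. Apply Theorem 3.1 at these stopping times, and then Lemma C.4. We obtain a regular instance on which the limit superior defining competitiveness is almost surely at least $\sqrt J/100$. ∎

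### C.7 Proof of Proposition 3.7

Take Example 3.2 with $q^*$ uniform on $r$ groups. Then $\Phi$ depends only on the counts of these groups, so $\Gamma_t=\Phi(t\mathbf 1)$.

Flex-GDRO includes group $j$ with probability $q_{t,j}+(1-q_{t,j})\frac{r-1}{m-1}\le q_{t,j}+r/m$, where $q_t$ is its current weight vector. The algorithm does not depend on $\delta$, so (1) implies that the duality gap of its averaged iterates tends to zero almost surely. On a slightly perturbed instance, the averages of $q_t$ therefore converge to the unique dual solution, which is within $\kappa$ of $q^*$. The martingale strong law gives
$$\limsup_tn_{t,j}/t\le1/r+r/m+\kappa\qquad(j\in[m]).$$
Hence $\liminf_t\Phi(n_t+\kappa t\mathbf 1)/\Gamma_t\ge(1/r+r/m+2\kappa)^{-1/2}$. Apply Theorem 3.1 and Lemma C.4, and let $\kappa\to0$. ∎
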